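# A short convergence proof for θ-generalized demimetric mappings (θ > 0) and monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ogwo, Izuchukwu, Aremu and Mewomo proposed a Halpern-type proximal point algorithm for a θ-generalized demimetric mapping $T$ and finitely many monotone operators with the range condition in a Hadamard space. We give a short proof of its strong convergence under their hypotheses with $\theta>0$: a common solution exists, $\theta\le 2/(1-\mu)$, the mapping $\mu I\oplus(1-\mu)T$ is Δ-demiclosed, and their control conditions hold. The limit is the common solution nearest to the anchor. Their statement also admits $\theta<0$, but an example on the real line shows that it is false for every such θ. The proof rests on one numerical sequence that does not depend on the choice of a solution. It quotes only the CAT(0) inequality and the Δ-compactness of bounded sequences.

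**Keywords:** θ-generalized demimetric mappings, monotone operators, Halpern iteration, proximal point algorithm, Hadamard spaces

**MSC 2010:** 47H05, 47H09, 47H10, 47J25

## 1 Introduction

Let $(X,d)$ be a metric space, and write $F(T)$ for the fixed point set of a mapping $T:X\to X$. One says that $T$ is

(i) *nonexpansive*, if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in X$;

(ii) *quasi-nonexpansive*, if $F(T)\ne\emptyset$ and $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in F(T)$.

Takahashi [1] introduced the wider class of demimetric mappings, and Aremu et al. [2] carried it over to CAT(0) spaces. Kawasaki and Takahashi [3] went on to θ-generalized demimetric mappings, where $\theta\neq0$. In a Hilbert space, these are the mappings with $F(T)\neq\emptyset$ and

$$\theta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2\quad\text{for all } x \text{ and all } p\in F(T).\tag{1}$$

Ogwo et al. [4] formulated this condition in Hadamard spaces.

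A second line of work concerns the inclusion

$$\mathbf 0\in Ax\tag{2}$$

for a monotone operator $A$. The proximal point algorithm of Martinet [5] and Rockafellar [6] approaches (2) by iterating the resolvents $J^A_\lambda$. In Hadamard spaces, it was studied by Bačák [7] for convex functions and by Khatibzadeh and Ranjbar [8] for monotone operators. Ranjbar and Khatibzadeh [9] obtained strong convergence by adding an anchor in the manner of Halpern [10].

The algorithm of [4] treats both problems at once. Given $u,x_1\in X$, $\lambda>0$ and $\mu\in(0,1)$, put $S_\mu x:=\mu x\oplus(1-\mu)Tx$ and

$$\begin{cases}y_n=(1-\alpha_n)x_n\oplus\alpha_nu,\\ z_n=(1-\gamma_n)y_n\oplus\gamma_nS_\mu\big(J_\lambda^{A_N}\circ\cdots\circ J_\lambda^{A_1}y_n\big),\\ x_{n+1}=(1-\beta_n)y_n\oplus\beta_nz_n,\qquad n\ge1,\end{cases}\tag{3}$$

where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy

(C1) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;

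(C2) $\beta_n,\gamma_n\in[a,b]$ for some constants $0<a\le b<1$.

The main result of [4], Theorem 3.7, asserts that $\{x_n\}$ converges strongly to a point of $\Gamma:=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf 0)$. It assumes that $\Gamma\ne\emptyset$, the $A_i$ satisfy the range condition, $S_\mu$ is Δ-demiclosed, and $0\ne\theta\le2/(1-\mu)$. This assertion is false for every $\theta<0$ (Example 3.2). We prove it for all the remaining values $0<\theta\le2/(1-\mu)$, with no other added hypothesis.

The shortest earlier route to this case that we know goes through Khatibzadeh and Mohebbi [11, Theorem 2.3], who treat the Halpern iteration of a strongly quasi-nonexpansive sequence of mappings. They project $u$ onto the closed convex solution set, prove that the iterates are bounded, and apply a subsequence lemma of Saejung and Yotkaew [12]. To use their theorem for (3), one must also verify its hypotheses for the composite mappings (see [13] for such compositions).

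Our proof combines two known devices. From [11] we take the estimate of the anchoring step that retains the negative term of the CAT(0) inequality. From [4], following Maingé and Măruşter [14], we take the idea of dividing the residual by $\alpha_n$ and passing to a subsequence on which a lower limit is attained. Our observation is that together they produce a number $L$, *independent of $p$*, such that

$$\limsup_{n\to\infty}d^2(x_n,p)+L\le d^2(u,p)\quad\text{for all }p\in\Gamma.$$

A subsequence that realizes $L$ has a Δ-cluster point $q\in\Gamma$ with $d^2(u,q)\le L$, and taking $p=q$ ends the proof. The projection onto Γ, the closedness and convexity of Γ, the preliminary boundedness step, the lemma of [12] and the results on compositions all become unnecessary.

## 2 Preliminaries

Throughout, $X$ is a Hadamard space, that is, a complete CAT(0) space. Two points $x,y$ are joined by a unique geodesic segment $[x,y]$. For $t\in[0,1]$, the point of this segment at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. The quasilinearization of Berg and Nikolaev [15] is

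$$\langle\overrightarrow{xy},\overrightarrow{vw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,v)-d^2(x,v)-d^2(y,w)\big).\tag{4}$$

To a bounded sequence $\{v_k\}$ we attach the function $r(w):=\limsup_k d(w,v_k)$. The sequence *Δ-converges* to $q$ if, for each of its subsequences, $q$ is the unique minimizer of the attached function [16,17]. If also $d(v_k,v_k')\to0$, then $\{v_k'\}$ Δ-converges to $q$, because the attached functions are unchanged. A mapping $S:X\to X$ is *Δ-demiclosed* if $Sq=q$ whenever a bounded sequence $\{v_k\}$ Δ-converges to $q$ and $d(v_k,Sv_k)\to0$.

The dual space $X^*$ of Kakavandi and Amini [18] consists of classes $[t\overrightarrow{xy}]$, with $t\in\mathbb R$ and $x,y\in X$. They act by $\langle[t\overrightarrow{xy}],\overrightarrow{vw}\rangle=t\langle\overrightarrow{xy},\overrightarrow{vw}\rangle$, and two classes are equal when they act in the same way. The zero element is $\mathbf 0=[t\overrightarrow{xx}]$. An operator $A:X\to2^{X^*}$ is *monotone* if

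$$\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle\quad\text{whenever }x^*\in Ax,\ y^*\in Ay.$$

Its resolvent is $J_\lambda^Ax:=\{v\in X:[\lambda^{-1}\overrightarrow{vx}]\in Av\}$. The *range condition* requires this set to be nonempty for all $x\in X$ and $\lambda>0$.

The next two standard facts are the only results that the proof of the main theorem takes from the literature.

**Lemma 2.1** (see [19]). *For $x,y,w\in X$ and $t\in[0,1]$,*

$$d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+t\,d^2(y,w)-t(1-t)d^2(x,y).\tag{5}$$

**Lemma 2.2** ([17]). *From any bounded sequence in $X$ one can extract a Δ-convergent subsequence.*

The following two lemmas are also known; for the second, see [8,20,21]. We include their proofs so that the whole argument can be checked here.

**Lemma 2.3.** *If $\{v_k\}$ Δ-converges to $q$, then $d(w,q)\le\limsup_kd(w,v_k)$ for every $w\in X$.*

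**Proof.** For $t\in(0,1)$, minimality of $q$ and (5) give

$$r^2(q)\le r^2((1-t)q\oplus tw)\le(1-t)r^2(q)+t\,r^2(w)-t(1-t)d^2(w,q).$$

Hence $(1-t)d^2(w,q)\le r^2(w)$. Let $t\to0$. □

**Lemma 2.4.** *Let $A$ be monotone and satisfy the range condition, and let $J=J^A_\lambda$ with $\lambda>0$. Then $J$ is single-valued and Δ-demiclosed, $F(J)=A^{-1}(\mathbf 0)$, and*

$$d^2(Jx,p)\le d^2(x,p)-d^2(x,Jx)\quad\text{for all }x\in X,\ p\in F(J).\tag{6}$$

**Proof.** Let $v\in Jx$ and $w\in Jy$. Monotonicity gives $\langle\overrightarrow{vx},\overrightarrow{wv}\rangle\ge\langle\overrightarrow{wy},\overrightarrow{wv}\rangle$, which by (4) reads

$$2d^2(v,w)+d^2(x,v)+d^2(y,w)\le d^2(x,w)+d^2(y,v).\tag{7}$$

Taking $x=y$ gives $v=w$, and taking $y=w=p$ gives (6). Since $[\lambda^{-1}\overrightarrow{pp}]=\mathbf 0$, we have $Jp=p$ exactly when $\mathbf 0\in Ap$.

Suppose that $\{v_k\}$ Δ-converges to $q$ and $d(v_k,Jv_k)\to0$. Put $x=v_k$ and $y=q$ in (7) and take upper limits. This gives $2r^2(Jq)\le r^2(Jq)+r^2(q)$. As $q$ is the only minimizer of $r$, we get $Jq=q$. □

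## 3 Main results

**Definition 3.1** ([4]). Let $\theta\ne0$. A mapping $T:X\to X$ with $F(T)\ne\emptyset$ is *θ-generalized demimetric* if

$$\theta\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle\ge d^2(x,Tx)\quad\text{for all }x\in X,\ p\in F(T).\tag{8}$$

We begin with the reason for excluding negative θ.

**Example 3.2.** Fix any $\theta<0$, $\mu\in(0,1)$, $\lambda>0$ and control sequences satisfying (C1) and (C2). Take $X=\mathbb R$, $Tx=(1-\theta)x$, $A_ix=\{\mathbf 0\}$ for all $i$ and $x$, and $u=x_1=1$. Then all hypotheses of [4, Theorem 3.7] hold, but the sequence (3) tends to $+\infty$.

**Proof.** Here $\Gamma=F(T)=\{0\}$, and both sides of (8) equal $\theta^2x^2$. Each $A_i$ is monotone and its resolvents are the identity. Clearly $\theta\le2/(1-\mu)$. We have $S_\mu x=(1+\kappa)x$ with $\kappa=(1-\mu)|\theta|>0$. This mapping is Δ-demiclosed, since $|v_k-S_\mu v_k|\to0$ forces $v_k\to0$.

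The algorithm becomes $x_{n+1}=(1+\kappa\beta_n\gamma_n)\big((1-\alpha_n)x_n+\alpha_n\big)$. Therefore $x_n\ge1$ and $x_{n+1}\ge(1+\kappa a^2)(1-\alpha_n)x_n$ for all $n$. Since $\alpha_n\to0$, it follows that $x_n\to+\infty$. □

The sign is lost in [4, Lemma 3.6], whose proof divides (8) by θ. For positive θ that lemma is correct, and it follows directly from (5) by the usual averaging argument for demicontractive mappings (compare [2,22]).

**Lemma 3.3.** *Let $\mu\in(0,1)$, and let $T$ be θ-generalized demimetric with $0<\theta\le2/(1-\mu)$. Then $F(S_\mu)=F(T)$ and $S_\mu$ is quasi-nonexpansive.*

**Proof.** The fixed point sets agree because $d(x,S_\mu x)=(1-\mu)d(x,Tx)$. Let $p\in F(T)$. By (4) and (8),

$$d^2(Tx,p)\le d^2(x,p)+\Big(1-\frac2\theta\Big)d^2(x,Tx)\le d^2(x,p)+\mu\,d^2(x,Tx).$$

Hence, by (5),

$$d^2(S_\mu x,p)\le\mu\,d^2(x,p)+(1-\mu)d^2(Tx,p)-\mu(1-\mu)d^2(x,Tx)\le d^2(x,p).\qquad\square$$

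**Theorem 3.4.** *In a Hadamard space $X$, let $A_1,\dots,A_N:X\to2^{X^*}$ be monotone operators with the range condition. Let $\mu\in(0,1)$, and let $T:X\to X$ be θ-generalized demimetric with $0<\theta\le2/(1-\mu)$. Assume that $S_\mu$ is Δ-demiclosed and that $\Gamma=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf 0)$ is nonempty. Let $\lambda>0$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy* (C1) *and* (C2).

*Then, for all $u,x_1\in X$, the sequence $\{x_n\}$ given by* (3) *converges strongly to the unique point of Γ nearest to $u$.*

**Proof.** Put

$$y_n^0:=y_n,\qquad y_n^i:=J_\lambda^{A_i}y_n^{i-1}\quad(1\le i\le N),\qquad w_n:=S_\mu y_n^N,\qquad t_n:=\beta_n\gamma_n\in[a^2,b^2].$$

Since $[y_n,z_n]\subset[y_n,w_n]$, the last two lines of (3) give $x_{n+1}=(1-t_n)y_n\oplus t_nw_n$. Define

$$e_n:=t_n\sum_{i=1}^Nd^2(y_n^{i-1},y_n^i)+t_n(1-t_n)d^2(y_n,w_n),\qquad c_n:=(1-\alpha_n)d^2(u,x_n)+\frac{e_n}{\alpha_n},$$

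and let $L:=\liminf_nc_n\in[0,\infty]$. No point of Γ enters these definitions.

*We first estimate the distance to an arbitrary $p\in\Gamma$.* By Lemma 3.3 and (6),

$$d^2(w_n,p)\le d^2(y_n^N,p)\le d^2(y_n,p)-\sum_{i=1}^Nd^2(y_n^{i-1},y_n^i).$$

Applying (5) to $x_{n+1}$ and then to $y_n$, we obtain

$$d^2(x_{n+1},p)\le d^2(y_n,p)-e_n\le(1-\alpha_n)d^2(x_n,p)+\alpha_n\big(d^2(u,p)-c_n\big).\tag{9}$$

Take a real number $M<L$ and an index $m$ such that $c_n\ge M$ for $n\ge m$. By (9), the numbers $s_n:=d^2(x_n,p)+M-d^2(u,p)$ satisfy $s_{n+1}\le(1-\alpha_n)s_n$ for $n\ge m$. Thus $s_{n+1}\le s_m\prod_{j=m}^n(1-\alpha_j)$, and the product tends to $0$ by (C1). Letting $M\uparrow L$ gives

$$\limsup_{n\to\infty}d^2(x_n,p)+L\le d^2(u,p)\quad\text{for every }p\in\Gamma.\tag{10}$$

In particular, $L<\infty$, because $\Gamma\neq\emptyset$.

*Next, we find $q\in\Gamma$ with $d^2(u,q)\le L$.* Choose a subsequence with $c_{n_k}\to L$. Since $\alpha_n\to0$, the definition of $c_n$ yields

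$$\limsup_{k\to\infty}d^2(u,x_{n_k})\le L\qquad\text{and}\qquad e_{n_k}\le\alpha_{n_k}c_{n_k}\to0.$$

So $\{x_{n_k}\}$ is bounded, and by Lemma 2.2 we may assume that it Δ-converges to a point $q$. Lemma 2.3 gives $d^2(u,q)\le L$.

Along this subsequence, $d(x_n,y_n)=\alpha_nd(x_n,u)$ tends to $0$. So does every distance occurring in $e_n$, because $t_n\ge t_n(1-t_n)\ge a^2(1-b^2)>0$. Hence the mutual distances of the points $x_{n_k},y^0_{n_k},\dots,y^N_{n_k},w_{n_k}$ tend to $0$, and each $\{y^i_{n_k}\}$ Δ-converges to $q$. Apply the Δ-demiclosedness of $J_\lambda^{A_i}$ to $\{y_{n_k}^{i-1}\}$, and that of $S_\mu$ to $\{y^N_{n_k}\}$. All these mappings then fix $q$, so $q\in\Gamma$.

*Finally, we take $p=q$ in* (10). This gives

$$\limsup_{n\to\infty}d^2(x_n,q)\le d^2(u,q)-L\le0,$$

so $x_n\to q$. Now (10) yields $d^2(q,p)+d^2(u,q)\le d^2(u,p)$ for all $p\in\Gamma$. Thus $q$ is the unique point of Γ nearest to $u$. □

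**Remark 3.5.** The independence of $c_n$ from $p$ is what permits the last step. In [4], the corresponding sequence, defined in (27) there, contains a solution $p$ fixed at the outset. The minimizing subsequence and its Δ-limit may therefore depend on $p$, and the final replacement of $p$ by that limit is not justified there. Inequality (10) removes this difficulty.

The same proof covers a larger class of mappings.

**Corollary 3.6.** *Theorem 3.4 remains valid if $S_\mu$ is replaced by any quasi-nonexpansive Δ-demiclosed mapping $S:X\to X$, and $F(T)$ by $F(S)$. In particular, provided the resulting set Γ is nonempty, one may take*

(a) *any nonexpansive mapping $S$, including the identity;*

(b) *$S=S_\mu$ for a θ-generalized demimetric mapping with $\theta<0$, whenever this $S_\mu$ is quasi-nonexpansive and Δ-demiclosed.*

**Proof.** No other property of $S_\mu$ was used. For (a), suppose that $\{v_k\}$ Δ-converges to $q$ and $d(v_k,Sv_k)\to0$. From $d(Sq,v_k)\le d(q,v_k)+d(Sv_k,v_k)$ we get $r(Sq)\le r(q)$, so $Sq=q$. For (b), note that $F(S_\mu)=F(T)$ for either sign of θ. □

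Part (a) contains Corollaries 3.8 and 3.10 of [4]. Corollary 3.9 of [4], for $\theta>0$, is the case $N=1$ of Theorem 3.4.

## 4 Application to some optimization problems

We now derive the applications considered in [4]. Throughout this section, $\lambda>0$, the points $u,x_1$ are arbitrary, and (C1) and (C2) hold.

For a proper, convex and lower semicontinuous function $f:X\to(-\infty,\infty]$, put

$$\partial f(x)=\{x^*\in X^*:f(w)-f(x)\ge\langle x^*,\overrightarrow{xw}\rangle\text{ for all }w\in X\}$$

if $f(x)<\infty$, and $\partial f(x)=\emptyset$ otherwise. By [18], $\partial f$ is monotone and satisfies the range condition, and its zeros are the minimizers of $f$.

Let $C\subset X$ be nonempty, closed and convex. The metric projection $P_C$ is nonexpansive, and $v\in C$ equals $P_Cx$ exactly when $\langle\overrightarrow{vx},\overrightarrow{vy}\rangle\le0$ for all $y\in C$ (see [23]). Consequently $J_\lambda^{\partial\delta_C}=P_C$, where $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere.

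### 4.1 Variational inequality problem

Let $T:X\to X$ be nonexpansive, and suppose that

$$\Upsilon:=\{x\in C:\langle\overrightarrow{(Tx)x},\overrightarrow{xy}\rangle\ge0\text{ for all }y\in C\}$$

is nonempty. The characterization of $P_C$ shows that $\Upsilon=F(P_C\circ T)$. By Corollary 3.6(a), the sequence (3) with $N=1$, $A_1=\partial\delta_C$ and $P_C\circ T$ in place of $S_\mu$ converges to the point of Υ nearest to $u$.

The projection after $T$ is absent from [4, Theorem 4.5], but it is needed. For $X=\mathbb R$, $C=[0,\infty)$ and $T\equiv-1$, we have $\Upsilon=\{0\}$. Without that projection, the iteration with $u=x_1=-1$ stays at $-1$.

### 4.2 Convex feasibility problem

Let $C_1,\dots,C_N$ be closed convex sets with a common point. Take $A_i=\partial\delta_{C_i}$ and $S=I$ in Corollary 3.6. The resolvents in (3) are then the projections $P_{C_i}$, and $\{x_n\}$ converges to the point of $\bigcap_iC_i$ nearest to $u$.

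### 4.3 Convex minimization problem

Let $T$, θ and μ be as in Theorem 3.4, with $S_\mu$ Δ-demiclosed. Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous, and suppose that $F(T)\cap\bigcap_i\operatorname{argmin}f_i$ is nonempty. By Theorem 3.4, the sequence (3) with $A_i=\partial f_i$ converges to the point of this set nearest to $u$.

## 5 Conclusion

The convergence theorem of [4] holds under its stated hypotheses when $\theta>0$, including the endpoint $\theta=2/(1-\mu)$, and it fails in general for each $\theta<0$. In the positive case, it follows from the single estimate (9) and one Δ-convergent subsequence. Because the term $c_n$ in that estimate involves no solution, the limit need not be known in advance, and its description as the nearest solution comes out of the same inequality.
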